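\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\real}{\mathbb R}
\allowdisplaybreaks

\title{\LARGE\bf Global Stability of Adaptive Pricing under Continuous Decreasing Demand: Piecewise Linear Costs and a Sharp H\"older Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wei, Motoki, Jiang and Zhang proved that an adaptive price update driven by the nonsmooth cost of DC optimal power flow (DCOPF) is asymptotically stable when users minimize smooth, strictly convex, single-period disutilities. We determine how far this theorem extends for the same update. If the system cost is finite, convex and piecewise linear, as for DCOPF with linear generation costs, the equilibrium set is globally asymptotically stable for every continuous decreasing demand response, and a Lyapunov function decays like $e^{-t}$. The horizon is arbitrary, and the response need not be Lipschitz or come from a disutility. For curved costs, continuity is not enough. If the convex cost has a locally $\nu$-H\"older gradient and the decreasing response is locally $\theta$-H\"older, with $\nu,\theta\in(0,1]$, then stability along all solutions is guaranteed in all dimensions if and only if $\theta(1+2\nu)>1$. For Lipschitz gradients the critical exponent is $1/3$. In particular, strict decrease of demand alone does not ensure stability, which answers a question of Li, Motoki and Zhang.
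\end{abstract}

\section{INTRODUCTION}
A system operator who coordinates flexible loads through prices sees the demand that each price produces, but not how that demand was chosen. Users shift energy between periods, influence one another, and delegate decisions to learned controllers. A stability guarantee should therefore ask as little as possible of their response.

A simple mechanism moves the price toward the marginal system cost of the current demand. It was proposed for games in \cite{MKWS} and adapted to energy systems in \cite{LMZ}. For several periods, \cite[Theorem~3]{LMZ} proves stability in two situations. In the first, the system cost is quadratic and demand is decreasing. In the second, the system cost is differentiable and strictly convex, and the disutilities are twice differentiable and strictly convex. The authors conjecture that the latter condition on users can be replaced by strict decrease of demand alone.

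Li, Wei, Motoki, Jiang and Zhang \cite{Source} brought in network constraints through the piecewise linear cost of DCOPF. Their main result \cite[Theorem~2]{Source} is strong asymptotic stability for one period and strictly convex $C^2$ disutilities. It gives no rate, and they leave several periods open.

More is known from work on related dynamics. When demand minimizes a cost, the update is a mirror descent or conditional gradient flow, to which duality gap arguments apply \cite{Bach,DO}. For monotone maps without a potential, Hofbauer and Sandholm \cite{HS} proved convergence of best response dynamics in games with $C^1$ payoffs; see \cite{HSo} for saddle functions. Hough \cite{Hough} recently proved convergence of the Frank--Wolfe iteration for monotone $C^1$ maps on compact convex sets, and Harks \cite{Harks} gives rates on polytopes under further assumptions. The standard argument for monotone maps differentiates the response along a trajectory. It extends to Lipschitz responses, but is unavailable for rougher ones.

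This paper treats responses that are not Lipschitz. The contributions are:
\begin{enumerate}
\item For finite, convex, piecewise linear costs, we prove global stability for every continuous decreasing response and every horizon, with an exponentially decaying Lyapunov function (Theorem~\ref{thm:main}(a)). Among continuous responses, strict decrease is necessary and sufficient for a globally stable price to exist under all such costs (Corollary~\ref{cor:iff}).
\item For convex costs with locally $\nu$-H\"older gradient, we prove the same for decreasing, locally $\theta$-H\"older responses when $\theta(1+2\nu)>1$ (Theorem~\ref{thm:main}(b)).
\item At $\theta(1+2\nu)=1$ and for a sufficiently long horizon, we construct a strictly convex cost and a strongly decreasing response whose unique equilibrium is unstable (Theorem~\ref{thm:unstable}).
\end{enumerate}
The conjecture of \cite{LMZ} is thus false as a statement about decreasing responses, while its analogue for piecewise linear costs and continuous responses is true. If the response is continuous and must also minimize a disutility exactly, the conjecture holds (Theorem~\ref{thm:main}(d)).

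\section{Problem Formulation}
\subsection{Planner's Optimization Problem}
There are $n$ users and $T$ periods. Demand profiles $x$ and price profiles $p$ lie in $\real^d$ with $d=nT$, and $\|\cdot\|$ is the Euclidean norm. Serving $x$ costs the system $J(x)$.

\begin{ass}[System cost]\label{ass:cost}
The function $J:\real^d\to\real$ is convex.
\end{ass}

We write $\partial J$ for its subdifferential, and call $J$ \emph{piecewise linear} if it is a maximum of finitely many affine functions. This holds for multi-period DCOPF with linear generation costs and linear ramping or storage constraints, provided the optimal value is finite for every demand. Finiteness is also used in \cite{Source}, and can be ensured by allowing imbalance at a penalty.

When user $i$ has a disutility $f_i:\real^T\to\real\cup\{+\infty\}$, put $f(x):=\sum_if_i(x_i)$. The social welfare problem is
\begin{equation}\label{eq:plan}
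\min_{x\in\real^d}\ C(x):=f(x)+J(x).
\end{equation}

\subsection{Users' Response}
Users answer the price $p$ with the demand $x^*(p)$.

\begin{ass}[Demand response]\label{ass:resp}
The map $x^*:\real^d\to\real^d$ is continuous and decreasing, that is,
\begin{equation}\label{eq:mono}
(p-q)^\top(x^*(p)-x^*(q))\le0\qquad\forall p,q\in\real^d.
\end{equation}
\end{ass}

The response is \emph{strictly decreasing} if \eqref{eq:mono} is strict for $p\ne q$. It is \emph{$\mu$-strongly decreasing}, with $\mu>0$, if the left side is at most $-\mu\|p-q\|^2$. It is \emph{cost-minimizing} if, for some $f\not\equiv+\infty$, not necessarily convex,
\begin{equation}\label{eq:user}
x^*(p)\in\arg\min_x\ f(x)+p^\top x\qquad\forall p\in\real^d.
\end{equation}
A map $F$ is \emph{locally $\theta$-H\"older} if $\|F(p)-F(q)\|/\|p-q\|^\theta$ is bounded over distinct $p,q$ in each bounded set.

\begin{rem}[Responses covered]\label{rem:cover}
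Suppose each $f_i$ is closed and strictly convex, and the minimum in \eqref{eq:user} is attained at every price, as is presumed in \cite{Source}. Then the conjugate $f^*$ is $C^1$, and $x^*(p)=\nabla f^*(-p)$ satisfies Assumption~\ref{ass:resp}. Even here the response need not be Lipschitz: $f_i(x)=x^4/4$ gives $x_i^*(p)=-p^{1/3}$. (The differentiability asserted in \cite[Lemma~1]{Source} requires $f_i''>0$.) Assumption~\ref{ass:resp} also covers the Nash response of interacting users with compact convex action sets and a continuous, strictly monotone pseudo-gradient. In general, that response is neither Lipschitz nor cost-minimizing.
\end{rem}

\section{Adaptive Price Update and Its Equilibria}
We study the update of \cite{Source},
\begin{equation}\label{eq:flow}
\dot p\in\partial J(x^*(p))-p.
\end{equation}
A solution is a locally absolutely continuous curve that satisfies \eqref{eq:flow} almost everywhere. The right side is upper semicontinuous and locally bounded, with nonempty compact convex values. Hence a local solution exists from every initial price, and a maximal solution that stays bounded is defined on $[0,\infty)$ \cite[Chapter~2]{AC}. Solutions need not be unique. The equilibrium set is
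\[
\mathcal E:=\{p:\ p\in\partial J(x^*(p))\}.
\]
Parts (i) and (iii) below follow the arguments of \cite{LMZ,Source}. Existence of an equilibrium will be part of Theorem~\ref{thm:main}.

\begin{thm}[Uniqueness and incentive alignment]\label{thm:eq}
Let Assumption~\ref{ass:cost} hold, and let $x^*:\real^d\to\real^d$ be any map.
\begin{enumerate}
\item[(i)] If $x^*$ is strictly decreasing, there is at most one equilibrium.
\item[(ii)] Otherwise, some piecewise linear cost has at least two equilibria.
\item[(iii)] If $x^*$ is cost-minimizing and $p^\star\in\mathcal E$, then $x^*(p^\star)$ solves \eqref{eq:plan}.
\end{enumerate}
\end{thm}
\begin{proof}
For $p,q\in\mathcal E$, monotonicity of $\partial J$ gives $(p-q)^\top(x^*(p)-x^*(q))\ge0$, which proves (i).

If this inequality holds for some $p\ne q$, choose $c$ with $(p-q)^\top x^*(q)\le c\le(p-q)^\top x^*(p)$. Both prices are then equilibria for $J(x)=\max\{p^\top x,\,q^\top x+c\}$, which proves (ii).

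In (iii), $x^*(p^\star)$ minimizes both $f(x)+p^{\star\top}x$ and $J(x)-p^{\star\top}x$, and hence their sum.
\end{proof}

\section{Stability Analysis without Differentiability}
A compact set is \emph{globally strongly asymptotically stable} if two conditions hold. First, every maximal solution exists on $[0,\infty)$ and its distance to the set tends to zero. Second, for each $\epsilon>0$, all solutions starting sufficiently near the set stay within $\epsilon$ of it.

For a reference demand $y\in\real^d$, define
\begin{equation}\label{eq:W}
W_y(p):=J(x^*(p))-J(y)-p^\top(x^*(p)-y).
\end{equation}
This is the profit that the supply side would gain at price $p$ by serving $y$ instead of $x^*(p)$. Our Lyapunov function is
\begin{equation}\label{eq:V}
V(p):=\sup_{y\in\real^d}\frac{W_y(p)}{1+\|y\|+|J(y)|}.
\end{equation}
When $y$ is the equilibrium demand, $W_y$ is the Lyapunov function of \cite{LMZ}. The unweighted supremum is the familiar gap function \cite{HS,Hough}; the weight keeps it finite at every price. We state the main result first and prove it through a sequence of lemmas.

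\begin{thm}[Global stability]\label{thm:main}
Let Assumptions~\ref{ass:cost} and~\ref{ass:resp} hold, together with one of the following:
\begin{enumerate}
\item[(a)] $J$ is piecewise linear;
\item[(b)] $J$ is differentiable, $\nabla J$ is locally $\nu$-H\"older and $x^*$ is locally $\theta$-H\"older, where $\nu,\theta\in(0,1]$ and $\theta(1+2\nu)>1$;
\item[(c)] $x^*$ is locally Lipschitz;
\item[(d)] $x^*$ is cost-minimizing.
\end{enumerate}
Then $\mathcal E$ is nonempty, compact and globally strongly asymptotically stable, and every solution of \eqref{eq:flow} satisfies
\begin{equation}\label{eq:rate}
V(p(t))\le e^{-t}V(p(0)).
\end{equation}
Moreover, let $p^\star\in\mathcal E$ and $W_\star:=W_{x^*(p^\star)}$. If $x^*$ is $\mu$-strongly decreasing on a set containing $p^\star$ and the trajectory, then
\begin{equation}\label{eq:price}
\mu\|p(t)-p^\star\|^2\le e^{-t}W_\star(p(0)).
\end{equation}
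If $x^*$ is cost-minimizing, then
\begin{equation}\label{eq:welfare}
C(x^*(p(t)))-\min C\le e^{-t}W_\star(p(0)).
\end{equation}
\end{thm}

The new cases are (a) and (b). Cases (c) and (d) adapt known arguments \cite{HS,HSo,Bach,DO} and are included for completeness.

\begin{lem}[Well-defined Lyapunov function]\label{lem:V}
Under Assumptions~\ref{ass:cost} and~\ref{ass:resp}, $V$ is finite, continuous and nonnegative, it vanishes exactly on $\mathcal E$, and $V(p)\to\infty$ as $\|p\|\to\infty$.
\end{lem}
\begin{proof}
Write $W_y(p)=\pi(p)+p^\top y-J(y)$, where $\pi(p):=J(x^*(p))-p^\top x^*(p)$ is continuous. Then $V$ is finite and
\[
|V(p)-V(q)|\le|\pi(p)-\pi(q)|+\|p-q\|.
\]
The choice $y=x^*(p)$ gives $V(p)\ge0$. Equality means $W_y(p)\le0$ for all $y$, which is the definition of $p\in\partial J(x^*(p))$.

Fix $q\in\partial J(0)$. By convexity and \eqref{eq:mono},
\[
\pi(p)\ge J(0)-(p-q)^\top x^*(p)\ge J(0)-(p-q)^\top x^*(q).
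\]
The points $y=x^*(q)+p/\|p\|$ lie in a bounded set and give $W_y(p)\ge\|p\|-O(1)$. Hence $V(p)\to\infty$.
\end{proof}

Now fix $y$ and a solution $p$ on $[0,t^*)$. Put
\begin{gather*}
x(t):=x^*(p(t)),\qquad \lambda(t):=\dot p(t)+p(t),\\
W(t):=W_y(p(t)),\qquad M(t):=e^tW(t).
\end{gather*}
After changing $\lambda$ on a null set, $\lambda(t)\in\partial J(x(t))$ for all $t$. Thus $\lambda$ is locally bounded, $p$ is locally Lipschitz, and $x$ and $M$ are continuous. We also use the nonnegative quantities
\begin{align*}
K(s,t)&:=J(x(t))-J(x(s))-\lambda(s)^\top(x(t)-x(s)),\\
D(s,t)&:=-(p(t)-p(s))^\top(x(t)-x(s)).
\end{align*}
By convexity, for every $\zeta\in\partial J(x(t))$,
\begin{equation}\label{eq:Kbound}
K(s,t)\le(\zeta-\lambda(s))^\top(x(t)-x(s)).
\end{equation}

Our goal is to show that $M$ is nonincreasing. Since $M$ is not known to be absolutely continuous, a Lie derivative cannot be used. We compare two times directly instead.

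\begin{lem}[Two-time inequality]\label{lem:two}
For $0\le a<b<t^*$,
\begin{equation}\label{eq:two}
M(b)-M(a)+\frac{D(a,b)}{b-a}\le\frac{e^{2b}}{b-a}\int_a^bK(s,b)\,ds.
\end{equation}
\end{lem}
\begin{proof}
Let $\ell(s):=J(y)-J(x(s))-\lambda(s)^\top(y-x(s))\ge0$. For all $s$ and $t$,
\begin{equation}\label{eq:split}
W(t)=K(s,t)-\ell(s)+(\lambda(s)-p(t))^\top(x(t)-y).
\end{equation}
Since $e^s\lambda(s)$ is the derivative of $e^sp(s)$, for both $t=a$ and $t=b$ we have
\[
\int_a^be^{s+t}(\lambda(s)-p(t))\,ds=e^{a+b}(p(b)-p(a)).
\]
Multiply \eqref{eq:split} by $e^{s+t}$, integrate over $s\in[a,b]$, and subtract the result for $t=a$ from the result for $t=b$:
\begin{align*}
&(e^b-e^a)(M(b)-M(a))+e^{a+b}D(a,b)\\
&=\int_a^be^s\bigl[e^bK(s,b)-e^aK(s,a)-(e^b-e^a)\ell(s)\bigr]ds.
\end{align*}
Drop the last two terms of the integrand, divide by $e^b-e^a$, and use $b-a\le e^b-e^a\le e^{a+b}(b-a)$.
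\end{proof}

We will use the classical fact that a continuous function on an interval is nonincreasing if one of its four Dini derivatives is nonpositive at every interior point.

\begin{lem}[Decay in cases (a), (c) and (d)]\label{lem:acd}
In each of these cases, $M$ is nonincreasing.
\end{lem}
\begin{proof}
\emph{Case (a).} Fix $b>0$. An affine piece of $J$ that is inactive at $x(b)$ is inactive nearby. Since $x$ is continuous, $\lambda(s)\in\partial J(x(s))\subset\partial J(x(b))$ for all $s$ near $b$. Taking $\zeta=\lambda(s)$ in \eqref{eq:Kbound} gives $K(s,b)=0$. By \eqref{eq:two}, $M(b)\le M(a)$ for all $a<b$ near $b$. So the left Dini derivatives of $M$ are nonpositive everywhere.

\emph{Case (c).} Here $x$ and $M$ are locally Lipschitz, and \eqref{eq:Kbound} gives $K(s,b)=O(|b-s|\,\|\lambda(b)-\lambda(s)\|)$. At each Lebesgue point $b$ of $\lambda$, the right side of \eqref{eq:two} is $o(b-a)$. Hence $\dot M\le0$ almost everywhere.

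\emph{Case (d).} The function $g(p):=-\min_x[f(x)+p^\top x]$ is convex, and $-x^*$ is a continuous selection of $\partial g$. Hence $\nabla g=-x^*$. Fix $a$. The gradient inequality for $g$ at $p(a)$ reads
\begin{equation}\label{eq:potential}
\int_a^b\dot p(s)^\top(x(a)-x(s))\,ds\ge0.
\end{equation}
Since $\lambda(s)^\top(x(a)-x(s))\le J(x(a))-J(x(s))$, the integrand is at most
\[
W(a)-W(s)-(p(s)-p(a))^\top(x(a)-y).
\]
By \eqref{eq:split}, $\dot p(r)^\top(x(r)-y)\ge W(r)$ almost everywhere. Integrating over $[a,s]$ and using continuity of $x$ and $W$ gives
\[
(p(s)-p(a))^\top(x(a)-y)\ge(s-a)W(a)+o(s-a).
\]
The integrand in \eqref{eq:potential} is therefore at most $e^{-a}(M(a)-M(s))+o(s-a)$. Thus $\int_a^b(M(s)-M(a))\,ds\le o((b-a)^2)$ as $b\downarrow a$, and the lower right Dini derivative of $M$ at $a$ is nonpositive.
\end{proof}

In case (b), inserting the H\"older bounds directly into \eqref{eq:two} would require $\theta(1+\nu)>1$. To reach the sharp condition, we show that demand is more regular along a solution than its H\"older exponent suggests. The reason is that a decreasing map is nearly affine between two prices at which \eqref{eq:mono} is nearly an equality.

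\begin{lem}[Midpoint estimate]\label{lem:mid}
Let $x^*$ be decreasing and locally $\theta$-H\"older. For $p_+,p_-$ in a bounded set, put $x_\pm:=x^*(p_\pm)$ and $D:=-(p_+-p_-)^\top(x_+-x_-)$. Then
\[
\Bigl\|x^*\Bigl(\frac{p_++p_-}2\Bigr)-\frac{x_++x_-}2\Bigr\|\le c\,D^{\theta/(1+\theta)},
\]
where $c$ depends only on $x^*$, $\theta$ and the set.
\end{lem}
\begin{proof}
Let $q:=(p_++p_-)/2$ and $\bar x:=(x_++x_-)/2$. Adding \eqref{eq:mono} for the pairs $(z,p_+)$ and $(z,p_-)$ gives
\[
(z-q)^\top(x^*(z)-\bar x)\le D/4\qquad\forall z.
\]
Suppose $\xi:=x^*(q)-\bar x\ne0$, and take $z=q+r\xi/\|\xi\|$ with $r>0$ in a bounded range. Then $\|\xi\|\le Hr^\theta+D/(4r)$, where $H$ is a local H\"older constant. Since $D$ is bounded, we may take $r=D^{1/(1+\theta)}$, or let $r\downarrow0$ if $D=0$.
\end{proof}

The next proof averages \eqref{eq:two} in time, in the spirit of the proof of energy conservation for H\"older solutions of the Euler equations \cite{CET}.

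\begin{lem}[Decay in case (b)]\label{lem:b}
In case (b), $M$ is nonincreasing.
\end{lem}
\begin{proof}
Write $\Delta_hx(t):=x(t+h)-x(t)$ and $\Delta_h^2:=\Delta_h\Delta_h$, and let $\|\cdot\|_S$ be the norm of $L^2(0,S)$. Call $\alpha\in[0,1)$ \emph{admissible} if $\|\Delta_hx\|_S=O(h^\alpha)$ as $h\downarrow0$ for every $S<t^*$. The exponent $0$ is admissible.

\emph{Step 1: averaging.} Let $\alpha$ be admissible. By \eqref{eq:Kbound}, $K(s,b)=O(\|x(b)-x(s)\|^{1+\nu})$ on compact time intervals. Put $b=a+h$ in \eqref{eq:two} and integrate over $a\in[t_1,t_2]\subset[0,t^*)$. Since $1+\nu\le2$, Fubini's theorem and H\"older's inequality give
\begin{multline}\label{eq:avg}
\int_{t_2}^{t_2+h}\!M-\int_{t_1}^{t_1+h}\!M+\frac1h\int_{t_1}^{t_2}D(a,a+h)\,da\\
\le O(h^{\alpha(1+\nu)}).
\end{multline}
If $\alpha(1+\nu)>1$, drop the term with $D$, divide by $h$ and let $h\downarrow0$. This gives $M(t_2)\le M(t_1)$. It therefore suffices to find an admissible $\alpha>1/(1+\nu)$.

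\emph{Step 2: second differences.} Let $\alpha\le1/(1+\nu)$ be admissible. The two integrals of $M$ in \eqref{eq:avg} are $O(h)$, so
\[
\int_0^SD(t,t+2h)\,dt=O(h^{1+\alpha(1+\nu)}).
\]
Next, $\Delta_h^2p(t)=\int_t^{t+h}(\Delta_h\lambda-\Delta_hp)$, where $\|\Delta_h\lambda\|=O(\|\Delta_hx\|^\nu)$ and $\|\Delta_hp\|=O(h)$ pointwise. Hence
\[
\|\Delta_h^2p\|_S=O(h^{1+\alpha\nu}).
\]
The midpoint of $p(t)$ and $p(t+2h)$ differs from $p(t+h)$ by $\frac12\Delta_h^2p(t)$. Lemma~\ref{lem:mid} therefore gives, uniformly on $[0,S]$,
\[
\|\Delta_h^2x(t)\|=O\bigl(\|\Delta_h^2p(t)\|^\theta+D(t,t+2h)^{\frac\theta{1+\theta}}\bigr).
\]
Take $L^2$ norms and apply H\"older's inequality, using $\theta\le1$ and $2\theta/(1+\theta)\le1$. With $\delta:=\theta(1+\alpha\nu)-\alpha$, we obtain
\[
\|\Delta_h^2x\|_S=O\bigl(h^{\alpha+\delta}+h^{\alpha+\delta/(1+\theta)}\bigr).
\]
Since $\alpha\le1/(1+\nu)$,
\[
\delta\ge\delta_0:=\frac{\theta(1+2\nu)-1}{1+\nu}>0.
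\]
Thus $\|\Delta_h^2x\|_S=O(h^{\alpha+\delta_0/2})$.

\emph{Step 3: first differences.} Iterating $2\Delta_h=\Delta_{2h}-\Delta_h^2$ gives
\[
\|\Delta_hx\|_S\le2^{-k}\|\Delta_{2^kh}x\|_S+\sum_{j=0}^{k-1}2^{-j-1}\|\Delta^2_{2^jh}x\|_S.
\]
Fix a small $h_0>0$ and choose $k$ with $2^kh\in(h_0/2,h_0]$. For every $\alpha'\in[0,1)$ with $\alpha'\le\alpha+\delta_0/2$, the right side is $O(h^{\alpha'})$, so $\alpha'$ is admissible. As $1/(1+\nu)<1$, finitely many repetitions of Steps~2 and~3 give an admissible exponent above $1/(1+\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:acd} and~\ref{lem:b}, $W_y(p(t))\le e^{-t}W_y(p(0))$ for every $y$. This gives \eqref{eq:rate} for as long as the solution exists. By Lemma~\ref{lem:V}, the sublevel sets of $V$ are compact, so every maximal solution is bounded and global. Each of its limit points has $V=0$. Hence $\mathcal E$ is nonempty and compact, and attracts all solutions.

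The function $V$ has a positive minimum outside any bounded open neighborhood of $\mathcal E$. By continuity and \eqref{eq:rate}, solutions starting near enough to $\mathcal E$ never reach that value. This proves stability.

Since $p^\star\in\partial J(x^*(p^\star))$, we have
\[
W_\star(p)\ge-(p-p^\star)^\top(x^*(p)-x^*(p^\star)),
\]
which gives \eqref{eq:price}. Under \eqref{eq:user}, $C(x^*(p))-C(y)\le W_y(p)$ for all $y$. With Theorem~\ref{thm:eq}(iii), this gives \eqref{eq:welfare}.
\end{proof}

\begin{rem}[The single-period model]
In the setting of \cite{Source}, each $f_i''$ is locally bounded, so $x^*$ is strongly decreasing on bounded sets. The asymptotic stability proved there thus becomes exponential convergence of both prices and welfare from every initial price. The exponent in \eqref{eq:welfare} cannot be increased. Indeed, for $d=1$, $J=0$ and $f(x)=x^{2k}$, we have $p(t)=e^{-t}p(0)$, and the welfare loss is proportional to $e^{-2kt/(2k-1)}$.
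\end{rem}

\begin{rem}[Quadratic generation costs]
With convex quadratic generation costs, $J$ is piecewise linear-quadratic. If it is differentiable, its gradient is Lipschitz, and case (b) applies for $\theta>1/3$. Otherwise $\theta>1/2$ suffices. The graph of $\partial J$ is a finite union of polyhedra, so $\partial J(x')$ lies within $O(\|x'-x\|)$ of $\partial J(x)$ for $x'$ near $x$ \cite{Rob}. By \eqref{eq:Kbound}, the right side of \eqref{eq:two} is then $O((b-a)^{2\theta})=o(b-a)$ at every $b$, and the proof of case (a) goes through.
\end{rem}

Theorems~\ref{thm:eq} and~\ref{thm:main}(a) together identify the continuous responses for which the conclusion of \cite{Source} holds globally.

\begin{cor}[Characterization]\label{cor:iff}
Let $x^*$ be continuous. Then \eqref{eq:flow} has a globally strongly asymptotically stable equilibrium point for every piecewise linear $J$ if and only if $x^*$ is strictly decreasing.
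\end{cor}

The result also passes to discrete time by the usual interpolation argument \cite{BHS}. When $J$ is the support function of a polytope, the iteration below is the Frank--Wolfe iteration of \cite{Hough}, here without differentiability.

\begin{cor}[Discrete updates]
Let $J$ be piecewise linear and let Assumption~\ref{ass:resp} hold. Suppose that
\[
p^{k+1}\in(1-\eta_k)p^k+\eta_k\,\partial J(x^*(p^k)),
\]
where $\eta_k\in(0,1]$, $\eta_k\to0$ and $\sum_k\eta_k=\infty$. Then the distance from $p^k$ to $\mathcal E$ tends to zero.
\end{cor}
\begin{proof}
The iterates stay in the convex hull $\mathcal Q$ of $p^0$ and the slopes of $J$. Interpolate them linearly at the times $t_k:=\sum_{l<k}\eta_l$. Let $p^{k_i}\to q$ and $S>0$. The restrictions of the interpolant to $[t_{k_i}-S,t_{k_i}]$ are uniformly Lipschitz. They solve \eqref{eq:flow} with the right side evaluated at points a vanishing distance away. By the Arzel\`a--Ascoli theorem and the convergence theorem for upper semicontinuous convex-valued inclusions \cite[Section~1.4]{AC}, a subsequence of their translates to $[0,S]$ converges to a solution in $\mathcal Q$ that ends at $q$. Hence $V(q)\le e^{-S}\max_{\mathcal Q}V$ for every $S$, and $q\in\mathcal E$.
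\end{proof}

\section{Instability at the Threshold}
We now show that the condition in Theorem~\ref{thm:main}(b) cannot be relaxed, even to equality.

\begin{thm}[Sharpness of the threshold]\label{thm:unstable}
Let $\nu\in(0,1]$ and $\theta=1/(1+2\nu)$. There exist a dimension $d$, a differentiable strictly convex $J:\real^d\to\real$ with locally $\nu$-H\"older gradient, and a strongly decreasing, locally $\theta$-H\"older response $x^*$ with the following property. The origin is the unique equilibrium of \eqref{eq:flow}, and there are solutions that start arbitrarily near it and reach $\|p\|\ge1$.
\end{thm}

The same example serves for every smaller $\theta$. With one user and $T=d$, it is the counterexample to the conjecture of \cite{LMZ} described in the introduction. Letting $\nu\downarrow0$ shows that no H\"older exponent below $1$ suffices in case (c), so case (a) does not extend to all convex costs.

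We first build the escaping trajectory, and then fit a response and a cost to it. The trajectory superposes circles at all dyadic scales and reuses finitely many planes, as in Assouad's embedding \cite{Ass}. It exploits a failure of the chain rule along rough curves that goes back to Whitney \cite{Whi}. Throughout this section,
\[
\alpha:=\frac1{1+\nu},\qquad\beta:=1-\alpha,
\]
so that $0<\beta\le\frac12\le\alpha$.

\begin{lem}[Price and demand curves]\label{lem:curve}
For some $d$, there are curves $P,X:[0,1]\to\real^d$ with $P(0)=X(0)=0$ and $\|P(1)\|\ge1$, such that $P$ has a $\beta$-H\"older derivative, $X$ is $\alpha$-H\"older, and the following holds. With $N(s,u):=P'(s)^\top(X(s)-X(u))$ and $h:=|u-s|$,
\begin{gather}
h/10\le N(s,u)\le5h,\label{eq:N}\\
(P(u)-P(s))^\top(X(u)-X(s))\le-h^2/30\label{eq:PX}
\end{gather}
for all $s,u\in[0,1]$.
\end{lem}
\begin{proof}
Identify $\mathbb C^L$ with $\real^{2L}$, with real inner product $\langle\cdot,\cdot\rangle$. For $j\ge0$, let $e_j$ be the coordinate vector of $\mathbb C^L$ with index $j\bmod L$, and put $z_j(u):=(e^{\mathrm i2^ju}-1)e_j$. Define
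\begin{gather*}
v:=\sum_{j\ge0}2^{-\beta j}z_j,\qquad \chi:=\sum_{l\ge0}2^{-\alpha l}z_l,\\
k_{jl}(s,u):=2^{-\beta j-\alpha l}\int_s^u\langle z_j(w)-z_j(s),z_l'(w)\rangle\,dw.
\end{gather*}
For $h\in(0,1]$, let $m_j:=\min\{1,2^jh\}$ and $\rho_j:=2^{-\beta|j+\log_2h|}$. Since $\alpha+\beta=1$ and $\beta\le\alpha$,
\begin{equation}\label{eq:rho}
2^{-\beta j}m_j\le h^\beta\rho_j,\qquad2^{-\alpha j}m_j\le h^\alpha\rho_j.
\end{equation}
Also $\sum_j\rho_j\le\sum_j\sqrt{\rho_j}\le c_\beta$, where $c_\beta$ is independent of $h$ and $L$. As $\|z_j(u)-z_j(s)\|\le2m_j$, the curve $v$ is $\beta$-H\"older and $\chi$ is $\alpha$-H\"older.

\emph{Diagonal terms.} We have
\[
\sum_jk_{jj}(s,u)=\kappa(h):=\sum_j2^{-j}(1-\cos2^jh).
\]
The term with $2^jh\in[1,2)$ gives $\kappa(h)\ge h(1-\cos1)/2\ge h/5$. Using $1-\cos r\le\min\{r^2/2,2\}$ and splitting the sum at $2^jh=2$ gives $\kappa(h)\le4h$.

\emph{Off-diagonal terms.} For $j\ne l$, the term $k_{jl}$ vanishes unless $|j-l|\ge L$. With $\omega=2^j$ and $\omega'=2^l$, the integral in $k_{jl}$ has absolute value at most
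\[
\Bigl|\int_0^h(e^{-\mathrm i\omega w}-1)\,\omega'e^{\mathrm i\omega'w}\,dw\Bigr|.
\]
This is at most $\omega\omega'h^2$ and at most $2\omega'h$ by direct estimation. It is at most $2\omega h$ by integration by parts. It is at most $6$ by exact integration, because $|\omega'/(\omega'-\omega)|\le2$. It is therefore at most $6m_jm_l$, and \eqref{eq:rho} gives $|k_{jl}|\le6h\rho_j\rho_l$. Since $\rho_j\rho_l\le2^{-\beta L}$ when $|j-l|\ge L$,
\[
\sum_{j\ne l}|k_{jl}(s,u)|\le6c_\beta^2\,2^{-\beta L/2}h.
\]
Fix $L$ so large that $k:=\sum_{j,l}k_{jl}$ satisfies
\begin{equation}\label{eq:k}
|k(s,u)-\kappa(h)|\le h/30.
\end{equation}

\emph{The curves.} Summing the corresponding identities for the $k_{jl}$, with all series absolutely convergent, gives
\begin{equation}\label{eq:chen}
k(0,u)-k(0,s)=k(s,u)+\langle v(s),\chi(u)-\chi(s)\rangle.
\end{equation}
In particular, $k(0,\cdot)$ is $\alpha$-H\"older. Set $d=2L+1$ and
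\[
P(u):=\Bigl(u,\int_0^uv\Bigr),\quad X(u):=\Bigl(-k(0,u)-\frac u{15},\,\chi(u)\Bigr).
\]
By \eqref{eq:chen}, $N(s,u)=k(s,u)+(u-s)/15$. So \eqref{eq:N} follows from \eqref{eq:k} and the bounds on $\kappa$.

For $s<u$, the left side of \eqref{eq:PX} equals
\begin{multline*}
\int_s^u[N(w,s)-N(w,u)]\,dw\\
=\int_s^u[k(w,s)-k(w,u)]\,dw-\frac{h^2}{15}.
\end{multline*}
The functions $\kappa(w-s)$ and $\kappa(u-w)$ have the same integral over $[s,u]$. By \eqref{eq:k}, the last integral is therefore at most $h^2/30$, which proves \eqref{eq:PX}.
\end{proof}

The next lemma uses Minty's method for extending monotone and H\"older maps \cite{Min}.

\begin{lem}[Extension of the response]\label{lem:extx}
Let $m\in(2,4]$, $c>0$ and $\phi(z):=c\sum_{j=1}^d|z_j|^m$. Suppose that any two pairs $(p,x)$, $(p',x')$ in a nonempty set $\mathcal G\subset\real^d\times\real^d$ satisfy
\begin{equation}\label{eq:coco}
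(p-p')^\top(x-x')+\phi(x-x')\le0.
\end{equation}
Then $\mathcal G$ lies in the graph of a decreasing, $\frac1{m-1}$-H\"older map defined on all of $\real^d$.
\end{lem}
\begin{proof}
Let $Z,Z'$ be independent copies of a real random variable with mean zero and finitely many values. We first show that
\begin{equation}\label{eq:moment}
\mathbb E|Z-Z'|^m\ge2\,\mathbb E|Z|^m.
\end{equation}
For $m=4$, the difference of the two sides is $6(\mathbb EZ^2)^2$. For $2<m<4$, there is $c_m>0$ with
\[
|z|^m=c_m\int_0^\infty\bigl(\cos rz-1+\tfrac12r^2z^2\bigr)\frac{dr}{r^{1+m}},
\]
and the difference is $c_m\int_0^\infty|\mathbb Ee^{\mathrm irZ}-1|^2r^{-1-m}dr\ge0$.

By Zorn's lemma, we may assume that $\mathcal G=\{(p_i,x_i)\}$ is maximal subject to \eqref{eq:coco}. Fix $p\in\real^d$ and put
\[
g_i(x):=(p-p_i)^\top(x-x_i)+\phi(x-x_i).
\]
Each set $\{g_i\le0\}$ is compact. Take finitely many positive weights $w_i$ with sum $1$, and let $\bar x:=\sum_iw_ix_i$. Then
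\begin{align*}
\sum_iw_ig_i(\bar x)={}&\frac12\sum_{i,l}w_iw_l(p_i-p_l)^\top(x_i-x_l)\\
&+\sum_iw_i\phi(\bar x-x_i)\le0,
\end{align*}
by \eqref{eq:coco} and by \eqref{eq:moment} in each coordinate. So the convex hull of any finitely many $x_i$ is covered by the corresponding sets $\{g_i\le0\}$. By the Knaster--Kuratowski--Mazurkiewicz lemma and compactness, all these sets have a common point $x$. By maximality, $(p,x)\in\mathcal G$.

Finally, \eqref{eq:coco} implies both \eqref{eq:mono} and $\|x-x'\|^{m-1}=O(\|p-p'\|)$. So $\mathcal G$ is the graph of a map with the stated properties.
\end{proof}

The corresponding statement for convex functions is known \cite{ALM}. We include a short proof.

\begin{lem}[Extension of the cost]\label{lem:extJ}
Let $r=1+1/\nu$ and $c>0$. Suppose that continuous maps $X,\Lambda:[0,1]\to\real^d$ and $G:[0,1]\to\real$ satisfy, for all $s,u$,
\begin{multline}\label{eq:jet}
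G(u)-G(s)-\Lambda(s)^\top(X(u)-X(s))\\\ge c\|\Lambda(u)-\Lambda(s)\|^r.
\end{multline}
Then there is a convex $J_1:\real^d\to\real$ with $\nu$-H\"older gradient such that $\nabla J_1(X(u))=\Lambda(u)$ for all $u$.
\end{lem}
\begin{proof}
Define the convex function
\[
H(\lambda):=\max_u\bigl\{\lambda^\top X(u)-G(u)+c\|\lambda-\Lambda(u)\|^r\bigr\}.
\]
By \eqref{eq:jet}, the maximum at $\lambda=\Lambda(s)$ is attained at $u=s$. Hence $X(s)\in\partial H(\Lambda(s))$. Since $r\ge2$, Clarkson's inequality gives
\[
H\Bigl(\frac{\lambda+\lambda'}2\Bigr)\le\frac{H(\lambda)+H(\lambda')}2-c\Bigl\|\frac{\lambda-\lambda'}2\Bigr\|^r.
\]
For $x\in\partial H(\lambda)$ and $x'\in\partial H(\lambda')$, it follows that
\[
(x-x')^\top(\lambda-\lambda')\ge2^{2-r}c\|\lambda-\lambda'\|^r.
\]
As $H$ is superlinear, its conjugate $J_1:=H^*$ is finite. The last inequality shows that $\partial J_1=(\partial H)^{-1}$ is single-valued and H\"older with exponent $1/(r-1)=\nu$.
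\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Take $P$, $X$ and $N$ from Lemma~\ref{lem:curve}. Write $h=|u-s|$ and $\sigma=\max\{s,u\}$, so that $h\le\sigma\le1$.

\emph{The response.} Let $\tilde X:=X+\mu P$. Since $P$ is Lipschitz, \eqref{eq:PX} gives, for small $\mu>0$,
\[
(P(u)-P(s))^\top(\tilde X(u)-\tilde X(s))\le-h^2/60.
\]
For $m:=2/\alpha=2+2\nu$, we have $\|\tilde X(u)-\tilde X(s)\|^m=O(h^2)$. So the pairs $(P(u),\tilde X(u))$ satisfy \eqref{eq:coco} for small $c$. Lemma~\ref{lem:extx} extends them to a decreasing map $\tilde x$ with H\"older exponent $1/(m-1)=\theta$. The response $x^*(p):=\tilde x(p)-\mu p$ is $\mu$-strongly decreasing and locally $\theta$-H\"older, and $x^*(P(u))=X(u)$.

\emph{The cost.} Put
\begin{align*}
\Lambda(u)&:=P(u)+90\,uP'(u),\\
G(u)&:=P(u)^\top X(u)-\int_0^uP'(w)^\top X(w)\,dw+4u^2.
\end{align*}
The left side of \eqref{eq:jet} then equals
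\[
4(u^2-s^2)+90\,sN(s,u)-\int_s^uN(w,u)\,dw.
\]
By \eqref{eq:N}, this is at least $4uh-\frac52h^2$ when $u>s$, and at least $-8sh+9sh$ when $u<s$. In both cases it is at least $\sigma h$.

To obtain strict convexity, let $J_0(x):=\epsilon\|x\|^4$, and set $\tilde G:=G-J_0(X)$ and $\tilde\Lambda:=\Lambda-\nabla J_0(X)$. On the segment between $X(s)$ and $X(u)$, the Hessian of $J_0$ has norm $O(\epsilon\sigma^{2\alpha})$. Passing to $\tilde G,\tilde\Lambda$ therefore lowers the left side of \eqref{eq:jet} by $O(\epsilon\sigma^{2\alpha}h^{2\alpha})=O(\epsilon\sigma h)$. For small $\epsilon>0$, it remains at least $\sigma h/2$. On the other hand,
\[
\|\tilde\Lambda(u)-\tilde\Lambda(s)\|=O(h+\sigma h^\beta+\sigma^{2\alpha}h^\alpha)=O((\sigma h)^\beta).
\]
Since $r=1/\beta$, Lemma~\ref{lem:extJ} applies to $X,\tilde\Lambda,\tilde G$ and gives $J_1$. The cost $J:=J_0+J_1$ is strictly convex, has a locally $\nu$-H\"older gradient, and satisfies $\nabla J(X(u))=\Lambda(u)$.

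\emph{The escaping solutions.} We have arranged that
\[
\nabla J(x^*(P(u)))-P(u)=90\,uP'(u)\qquad\forall u\in[0,1].
\]
Taking $u=0$ shows that the origin is an equilibrium, and it is unique by Theorem~\ref{thm:eq}(i). For each $u_0\in(0,1)$, the curve $p(t)=P(u_0e^{90t})$ solves \eqref{eq:flow} until it reaches $P(1)$, which has norm at least $1$. Its starting point $P(u_0)$ tends to the origin as $u_0\downarrow0$.
\end{proof}

\section{Conclusions and Outlook}
For a finite, convex, piecewise linear system cost, the adaptive price update of \cite{Source} is globally stable over any horizon as soon as demand is continuous and decreasing. For convex costs with locally $\nu$-H\"older gradient, a H\"older exponent of a decreasing response guarantees this in all dimensions exactly when it exceeds $1/(1+2\nu)$. In this respect, piecewise linear costs tolerate rougher users than differentiable costs do.

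Several questions remain. We do not know whether continuity of the response can be dropped for piecewise linear costs, or whether it suffices for DCOPF with quadratic generation costs; the cost in Theorem~\ref{thm:unstable} is not claimed to come from a network. That theorem uses a large dimension, and the smallest dimension in which instability occurs is unknown. It also concerns stability along all solutions, as in \cite{Source}, and does not exclude other solutions from the same initial prices that converge. Finally, the threshold may drop below $1/3$ for costs with more than two derivatives.

\end{document}
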